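# A Dichotomy for Approximately Maximizing Agreements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which classes of Boolean functions can be properly learned in the agnostic framework, among all classes that are closed under renaming and identifying variables. Let such a class have polynomial VC dimension. We prove that there are only two possibilities. Either its members depend on a bounded number of variables, and exhaustive search maximizes agreement with a sample. Or, for every $\epsilon>0$, it is NP-hard to distinguish samples whose best agreement rate is at least $1-\epsilon$ from samples whose best agreement rate is at most $1/2+\epsilon$.

Our reduction depends on the hypothesis class only through a bound on its dimension. It therefore shows that changing the model does not help: even when a monomial agrees with almost all of a sample, it is NP-hard to do noticeably better than guessing with *any* class of this kind. The main tool is an invariance principle whose only assumption about a function is that few functions can be obtained from it by identifying variables.

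## 1 INTRODUCTION

We ask which hypothesis classes allow efficient agnostic learning [21, 24]. For a class of polynomial VC dimension, this amounts to asking whether one can efficiently find a member that agrees with nearly as many examples of a given sample as possible.

Nearly all familiar classes are *minor-closed*: renaming variables, or substituting one variable for another, does not lead out of the class. Such a class is *bounded* if there is a fixed limit on the number of variables on which a member depends. We prove that for every unbounded minor-closed class $\mathcal C$, every minor-closed class $\mathcal H$ of polynomial VC dimension, and every $\epsilon>0$, the following problem is NP-hard:

> *given a sample on which some member of $\mathcal C$ has agreement rate at least $1-\epsilon$, find a member of $\mathcal H$ with agreement rate greater than $1/2+\epsilon$.*

It follows that, unless NP=RP, a minor-closed class is properly agnostically learnable if and only if it is bounded.

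Hardness results in this area have been proved for particular classes. Exact maximization of agreements was shown to be NP-hard for monotone monomials by Angluin and Laird [2], and for monomials by Kearns and Li [23]. Hardness of approximation within some constant factor was proved for half-spaces by Amaldi and Kann [1], for small neural networks by Bartlett and Ben-David [6], and for monomials, rectangles and balls by Ben-David, Eiron and Long [7], whose paper is our starting point. The optimal gap, $1-\epsilon$ against $1/2+\epsilon$, was reached for parities by Håstad [20], for monomials by Feldman (see [15]), and for half-spaces by Feldman, Gopalan, Khot and Ponnuswami [15] and by Guruswami and Raghavendra [19].

A learner can respond to such a theorem by changing its hypothesis class. Pitt and Valiant [32] showed that this can remove NP-hardness, and each family of hard samples in [7] is easily fitted by another simple class. Later work therefore treated pairs of classes. Noisy monomials are NP-hard to learn weakly using CNFs of bounded width [27], half-spaces [16], or functions of a constant number of half-spaces [17]. Noisy parities are hard to learn using low-degree polynomials over $\mathbf F_2$ [18, 8]. Noisy half-spaces over $\mathbf R^n$ are hard to learn using polynomial thresholds of constant degree [13, 9], and Ghoshal and Saket [17] asked for the same result with monomials as the concept class. Each of these proofs works with the particular form of the hypothesis, such as its clauses, weights or coefficients.

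The closest classification that we know of is due to ten Cate [11]. It covers *clones*, that is, classes closed under composition. The clones of polynomial VC dimension consist of conjunctions, disjunctions or affine functions, so there the hardness follows from [15, 20]. Half-spaces, polynomial thresholds and neural networks of fixed size are minor-closed but are not clones.

Our theorem contains, for constant $\epsilon$, all the hardness results for agnostic learning just listed, and the question of [17] is a special case. It also applies to sigmoid and ReLU networks with a fixed number of units, to polynomials modulo any fixed integer, and to classes for which no description is available. We do not obtain sub-constant $\epsilon$. Nor do we rule out arbitrary circuits as hypotheses. Such results are known under average-case assumptions [12], and there are obstacles to basing them on NP-hardness [4].

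The proof uses a single fact about a hypothesis $h$, namely that it has few minors, and uses it twice. First, by identifying variables at random, we show that $h$ can tell apart two product distributions with matching low moments only by means of a bounded set of coordinates. Second, we show that if $h$ predicts the labels, and these sets do not decode to a good solution of the underlying constraint system, then the minors of $h$ correlate with every labeling of a large set of points. There are too few minors for that.

Some ingredients are borrowed. Moment-matched distributions on which a disjunction takes different values are the basis of the reduction of Feldman, Guruswami, Raghavendra and Wu [16], who analyze them for half-spaces with an invariance principle in the style of [28]. Random identification of variables appears in Peres's bound on the noise sensitivity of half-spaces [30], and in the work of Braverman, Khot and Minzer [10]. Our use of hypercontractivity is modeled on that of Kahn, Kalai and Linial [22].

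Section 2 gives the definitions and Section 3 states the results. Section 4 proves the invariance principle and Section 5 presents the reduction. Section 6 draws consequences for model selection.

## 2 PRELIMINARIES

A *class* $\mathcal C$ is a nonempty set of Boolean functions, and $\mathcal C_n$ denotes its members with domain $\{0,1\}^n$. We write $[n]=\{1,\ldots,n\}$.

**Definition 1** *A* sample *is a finite nonempty multi-set of examples $(x,y)\in\{0,1\}^n\times\{0,1\}$. The* agreement rate *of $h$ is the fraction of examples with $h(x)=y$. The problem $\mathcal C$-MA asks for a member of $\mathcal C_n$ of maximum agreement rate. A $\gamma$-approximation algorithm achieves at least $1/\gamma$ times the maximum.*

An algorithm that uses a class must always output a member of that class, in a form that can be evaluated in polynomial time.

**Definition 2** *The* minors *of $h:\{0,1\}^n\to\{0,1\}$ on $\ell$ variables are the functions $z\mapsto h(z_{\pi(1)},\ldots,z_{\pi(n)})$ with $\pi:[n]\to[\ell]$. A class is* minor-closed *if it contains all minors of its members (see [31]). It is* bounded *if, for some $k$, each member depends on at most $k$ of its variables. It has* polynomial dimension *if the VC dimension of $\mathcal C_n$ is at most a polynomial in $n$.*

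The following classes are minor-closed, unbounded and of polynomial dimension.

**Logical classes** Monomials, monotone monomials, decision lists, and, for fixed $k$, $k$-CNF and $k$-term DNF.

**Algebraic classes** Parities, and zero sets of polynomials of fixed degree modulo a fixed integer.

**Geometric classes** Half-spaces and polynomial thresholds of fixed degree. On $\{0,1\}^n$, closed balls define the same functions as half-spaces, and axis-aligned rectangles define the same functions as monomials.

**Networks** Arbitrary functions of a fixed number of members of these classes. Also feed-forward networks with a fixed number of threshold, ReLU or standard sigmoid units, arbitrary weights and a thresholded output (see [3] for their dimension).

**Definition 3** *Let $c$ be a positive integer. A Boolean function is $c$-*tame *if, for every $\ell\ge2$, it has at most $2^{\ell^c}$ minors on $\ell$ variables.*

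**Lemma 4** *(a) If a minor-closed class has polynomial dimension, then there is a $c$ such that all its members are $c$-tame.*

*(b) Let $h$ be $c$-tame, let $\ell\ge2$, and fix a set of at most $\ell$ Boolean functions with a common domain. Substituting members of this set for the variables of $h$ yields at most $2^{\ell^c}$ different functions.*

**Proof:** By Sauer's lemma, a class of VC dimension $D$ on $\{0,1\}^\ell$ has at most $(2^\ell+1)^D$ members, which gives (a). Each function in (b) is a minor of $h$ on $\ell$ variables, applied to one fixed list of $\ell$ functions. ∎

We reduce from *2-to-1 games*. Such a game consists of a bipartite multigraph $(U,V,E)$, a probability distribution on $E$ with rational weights, and an exactly two-to-one map $\pi_e:[2R]\to[R]$ for every edge $e$. Labelings $\sigma:U\to[2R]$ and $\tau:V\to[R]$ *satisfy* $e=(u,v)$ if $\pi_e(\sigma(u))=\tau(v)$. The *value* of the game is the largest probability with which labelings satisfy a random edge. The following is the 2-to-1 Games Theorem with imperfect completeness, established in the papers [25, 14, 5, 26].

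**Theorem 5** *For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\zeta$ from 2-to-1 games of value at most $\zeta$.*

## 3 MAIN RESULTS

All our hardness results come from one reduction.

**Theorem 6** *For every $c$ and every $\epsilon>0$ there is a polynomial time reduction from SAT to samples with the following properties.*

1. *If the formula is satisfiable, then there is a set $T$ of coordinates such that $\sum_{i\in T}x_i=y$ for at least a $1-\epsilon$ fraction of the examples $(x,y)$.*
2. *If it is not, then every $c$-tame function has agreement rate at most $1/2+\epsilon$.*

*The Hamming weight of the sample points is bounded in terms of $c$ and $\epsilon$.*

The sum in the first property is taken over the integers. This lets us replace it by a member of any unbounded minor-closed class.

**Theorem 7** *Let $\mathcal C$ be an unbounded minor-closed class. For every $c$ and every $\epsilon>0$ there is a polynomial time reduction from SAT to samples such that some member of $\mathcal C$ has agreement rate at least $1-\epsilon$ if the formula is satisfiable, and every $c$-tame function has agreement rate at most $1/2+\epsilon$ if it is not.*

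By Lemma 4(a), this proves the statement displayed in the introduction. Using $\mathcal C$ itself as the hypothesis class gives the dichotomy.

**Theorem 8** *Let $\mathcal C$ be a minor-closed class of polynomial dimension. If $\mathcal C$ is bounded, then $\mathcal C$-MA can be solved exactly in polynomial time. Otherwise, for every $\epsilon\in(0,1/4)$, it is NP-hard to distinguish an optimal agreement rate of at least $1-\epsilon$ from one of at most $1/2+\epsilon$. In that case $\mathcal C$-MA has no polynomial time $\gamma$-approximation algorithm for any constant $\gamma<2$, unless P=NP.*

The factor 2 is attained whenever $\mathcal C$ contains both constant functions.

For learning, no assumption on the dimension of $\mathcal C$ is needed. Say that $\mathcal C$ is *weakly agnostically learnable using $\mathcal H$* if there are a constant $\gamma>0$ and a randomized algorithm using $\mathcal H$, running in time polynomial in $n$, with the following guarantee. Given examples from a distribution on which some member of $\mathcal C_n$ has error at most $\gamma$, its output has error at most $1/2-\gamma$ with probability at least $2/3$.

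**Corollary 9** *If NP≠RP, then the following are equivalent for every minor-closed class $\mathcal C$.*

1. *$\mathcal C$ is bounded.*
2. *$\mathcal C$ is properly agnostically learnable, to within excess error $\epsilon$, in time polynomial in $n$ and $1/\epsilon$.*
3. *$\mathcal C$ is weakly agnostically learnable using $\mathcal C$.*
4. *$\mathcal C$ is weakly agnostically learnable using some minor-closed class of polynomial dimension.*

## 4 AN INVARIANCE PRINCIPLE FOR TAME FUNCTIONS

We call an element of $\{0,1\}^m$ a *column*.

**Definition 10** *Distributions $\nu_0,\nu_1$ on $\{0,1\}^m$ are $k$-*matched *if they give every column a positive dyadic rational probability, and have the same marginal on every set of at most $k$ coordinates.*

Let $g$ be a function of finitely many columns $X_i$, $i\in I$. For $L\subseteq I$, let $\mathbf E_L\,g$ be its expectation when the columns are independent, with $X_i\sim\nu_1$ for $i\in L$ and $X_i\sim\nu_0$ for $i\notin L$.

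**Theorem 11** *Let $k=1200c$, let $\nu_0,\nu_1$ be $k$-matched, and let $\delta>0$. There is a positive integer $B$, depending only on $c,\nu_0,\nu_1,\delta$, with the following property. Let $g$ be obtained from a $c$-tame function by replacing each variable with a constant or with one bit of one of the columns $X_i$, $i\in I$. Then every $L_0\subseteq I$ has a subset $L$ with*
$$|L|\le B\qquad\text{and}\qquad |\mathbf E_{L_0}\,g-\mathbf E_L\,g|\le\delta .$$

We will show that, of any $r$ columns distributed as $\nu_1$, one can be switched to $\nu_0$ at a cost of $O(r^{-1.15})$. These costs have a finite sum, which is why $B$ does not depend on $|I|$.

### 4.1 RANDOM MINORS AND FOURIER COEFFICIENTS

In this subsection input bits take values in $\{-1,1\}$, and norms refer to the uniform distribution. We write $\chi_S$ for the product of the bits in $S$, and $\hat G(S)=\mathbf E[G\chi_S]$. The noise operator $\mathrm N_\tau$ multiplies $\hat G(S)$ by $\tau^{|S|}$. We use the hypercontractive inequality $\|\mathrm N_\tau G\|_2\le\|G\|_{1+\tau^2}$ for $0\le\tau\le1$ (see [29]).

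Fix positive integers $c,w,m$, and let $k=1200c$. A *lift* is a $\{0,1\}$-valued function $G$ of two sets of bits, called *control bits* and *data bits*, that is obtained from a $c$-tame function by replacing each variable with a Boolean function of at most $w$ control bits and at most one data bit. Fixing some bits of a lift gives a lift.

Throughout the subsection, $r$ is a sufficiently large integer. The meaning of "sufficiently large", and all constants in $O(\cdot)$, depend only on $c,w,m$. Put $\rho=r^{-1/(300c)}$, so that $\rho\le1/8$ and $\rho^{k/2}=r^{-2}$. For a set $T$ with $t'$ control bits and $t$ data bits, let $\mathrm{wt}(T)=8^{-t'}\rho^{t}$. Define
$$W(G,S)=\sum_T\hat G(T)^2\,\mathrm{wt}(T\triangle S).$$

**Lemma 12** *Let $G$ be a lift, and let $S_1,\ldots,S_s$, with $s\le r$, be disjoint nonempty sets of data bits. Then*
$$\sum_j|\hat G(S_j)|\le O(r^{0.01})\Big(\frac1r+\sum_jW(G,S_j)\Big)^{1/2}.$$

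**Proof:** Introduce new variables $\xi$, in one group of size $K'=\lceil512\ln r\rceil$ and another of size $K=\lceil r^{1/(100c)}\rceil$. Independently for every bit $i$ of $G$, choose a uniform sign $\sigma_i$ and a uniform new variable $p(i)$. This variable comes from the first group if $i$ is a control bit, and from the second if $i$ is a data bit. Let $f(\xi)$ be the result of substituting $\sigma_i\xi_{p(i)}$ for each bit $i$.

Each variable of the underlying tame function has now been replaced with a function of at most $w$ variables of the first group and at most one of the second. There are at most $\ell=2^{2^{w+1}}(K')^wK$ such functions. By Lemma 4(b), $f$ always lies in a fixed family $\mathcal F$ of at most $2^b$ functions, where $b=\ell^c=O(r^{0.02})$.

Let $\sigma(T)=\prod_{i\in T}\sigma_i$, and let $p(T)$ be the set of new variables chosen by an odd number of elements of $T$. Then
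$$\hat f(p(S_j))=\sum_{T:\,p(T\triangle S_j)=\emptyset}\hat G(T)\sigma(T).$$
The random variables $\sigma(T)$ are orthonormal and independent of $p$. Hence
$$\mathbf E\big[\sigma(S_j)\hat f(p(S_j))\big]=\hat G(S_j),\qquad
\mathbf E\big[\hat f(p(S_j))^2\big]=\sum_T\hat G(T)^2\Pr[p(T\triangle S_j)=\emptyset].\tag{1}$$

For $f'\in\mathcal F$, let $v_{f'}$ be the vector $(\widehat{f'}(p(S_j)))_{j\le s}$. Let $z_j=\sigma(S_j)$ if $\hat G(S_j)\ge0$, and $z_j=-\sigma(S_j)$ otherwise. Since the $S_j$ are disjoint and nonempty, $z$ is a uniform sign vector, independent of $p$. Let $Z$ be the maximum of $|\langle z,v_{f'}\rangle|/\|v_{f'}\|$ over $f'\in\mathcal F$, with the Euclidean norm and with $0/0=0$. Conditioning on $p$, Hoeffding's inequality and a union bound give $\Pr[Z^2>x]\le2^{b+1}e^{-x/2}$. So $\mathbf EZ^2=O(b)$. By (1) and Cauchy–Schwarz,
$$\sum_j|\hat G(S_j)|=\mathbf E\langle z,v_f\rangle\le\mathbf E\big[Z\,\|v_f\|\big]\le O(r^{0.01})\big(\mathbf E\|v_f\|^2\big)^{1/2}.$$

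It remains to bound $\mathbf E\|v_f\|^2$. For uniform $\xi$, let $\alpha'$ and $\alpha$ be the averages of the first and second groups of variables. If $T$ has $t'$ control bits and $t$ data bits, then
$$
\begin{aligned}
\Pr[p(T)=\emptyset]&=\mathbf E\prod_{i\in T}\xi_{p(i)}=\mathbf E\big[(\alpha')^{t'}\alpha^t\big]\\
&\le\mathrm{wt}(T)+\Pr[|\alpha'|>1/8]+\Pr[|\alpha|>\rho]\\
&\le\mathrm{wt}(T)+2e^{-K'/128}+2e^{-K\rho^2/2}\\
&\le\mathrm{wt}(T)+r^{-2}.
\end{aligned}
$$
Since $\sum_T\hat G(T)^2\le1$, equation (1) gives $\mathbf E\|v_f\|^2\le1/r+\sum_jW(G,S_j)$. ∎

**Lemma 13** *If, in Lemma 12, every $S_j$ has at least $k/2$ elements, then $\sum_j|\hat G(S_j)|=O(r^{0.01})$.*

**Proof:** Any two of the $S_j$ differ in at least $k$ data bits. So for each $T$, at most one of the sets $T\triangle S_j$ has fewer than $k/2$ data bits. Therefore $\sum_j\mathrm{wt}(T\triangle S_j)\le1+r\rho^{k/2}\le2$, and $\sum_jW(G,S_j)\le2$. ∎

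This bounds the smallest of $r$ coefficients by $O(r^{-0.99})$, which is not summable. To do better, we apply Lemma 13 to restrictions of $G$ and feed the result back into Lemma 12.

**Lemma 14** *Let $G$ be a lift, and let $S_1,\ldots,S_r$ be disjoint sets of data bits with $k\le|S_j|\le m$. Then $\min_j|\hat G(S_j)|=O(r^{-1.15})$.*

**Proof:** For $A\subseteq S_j$, let $G_{j,A}$ be the average of $G\chi_A$ over the bits in $S_j$. It is a function of the remaining bits, bounded by 1 in absolute value, and its Fourier coefficient at $T$ is $\hat G(A\cup T)$. Let
$$a_j=\max\big\{\|\mathrm N_{1/2}G_{j,A}\|_1:\ A\subseteq S_j,\ |A|\ge k/2\big\},$$
and let $A_j$ attain the maximum. For $|A|\ge k/2$, hypercontractivity and the bound $|\mathrm N_{1/2}G_{j,A}|\le1$ give
$$\sum_{T\cap S_j=\emptyset}\hat G(A\cup T)^2\,8^{-|T|}=\|\mathrm N_{1/\sqrt2}\,\mathrm N_{1/2}G_{j,A}\|_2^2\le\|\mathrm N_{1/2}G_{j,A}\|_{3/2}^2\le a_j^{4/3}.$$
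The sets that meet $S_j$ in fewer than $k/2$ elements contribute at most $\rho^{k/2}$ in total to $W(G,S_j)$. Since $\mathrm{wt}(T)\le8^{-|T|}$, we conclude that
$$W(G,S_j)\le r^{-2}+2^ma_j^{4/3}.\tag{2}$$

Now choose a uniform point $y$, and a random set $Y$ containing each bit independently with probability $1/2$. Let $G'$ be the lift obtained from $G$ by fixing the bits in $Y$ according to $y$. The event $Y\cap S_j=\emptyset$ has probability at least $2^{-m}$. When it occurs,
$$\widehat{G'}(A_j)=\sum_{T\subseteq Y}\hat G(A_j\cup T)\chi_T(y).$$
For fixed $y$, the expectation of this quantity, conditioned on the event, is $\mathrm N_{1/2}G_{j,A_j}(y)$. By Jensen's inequality and Lemma 13,
$$2^{-m}\sum_ja_j\le\mathbf E\sum_{j:\,Y\cap S_j=\emptyset}|\widehat{G'}(A_j)|=O(r^{0.01}).$$

Thus at least $r/2$ indices $j$ have $a_j=O(r^{-0.99})$, and by (2) they have $W(G,S_j)=O(r^{-1.32})$. Lemma 12, applied to these indices alone, bounds the sum of their $|\hat G(S_j)|$ by $O(r^{0.01}\cdot r^{-0.16})=O(r^{-0.15})$. One of the terms is therefore $O(r^{-1.15})$. ∎

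### 4.2 SWITCHING THE COLUMNS

**Proof of Theorem 11:** We may assume $m>k$, since otherwise $\nu_0=\nu_1$. Choose $w$ so that all the numbers $2^w\nu_b(x)$ are positive integers. For $b\in\{0,1\}$, fix a map $\theta_b$ from $\{-1,1\}^w$ to $\{0,1\}^m\cup\{*\}$ that takes the value $*$ exactly $2^m$ times, and each value $x$ exactly $2^w\nu_b(x)-1$ times.

A column with distribution $\nu_b$ can then be generated from $w$ uniform control bits and $m$ uniform data bits. Apply $\theta_b$ to the control bits and output the result, unless it is $*$. In that case output the data bits, identifying $0,1$ with $1,-1$. Each bit of the column depends on the control bits and on one data bit.

Let $L\subseteq I$ have size $r$. Generate every column in this way from bits of its own, using $\theta_1$ in $L$ and $\theta_0$ elsewhere. This turns $g$ into a lift $G$. For $j\in L$, let $\phi_j(x)=\mathbf E_L[g\mid X_j=x]$. Then
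$$\mathbf E_L\,g-\mathbf E_{L\setminus\{j\}}\,g=\sum_{S\subseteq[m],\,|S|>k}\hat\phi_j(S)\big(\mathbf E_{\nu_1}\chi_S-\mathbf E_{\nu_0}\chi_S\big),$$
because the distributions are $k$-matched. The data bits of column $j$ matter only when its control bits give $*$. So, for nonempty $S$, the coefficient of $G$ at the corresponding set of data bits of column $j$ equals $2^{m-w}\hat\phi_j(S)$. Hence column $j$ has a set $S_j$ of more than $k$ data bits with
$$|\mathbf E_L\,g-\mathbf E_{L\setminus\{j\}}\,g|\le2^{w+1}|\hat G(S_j)|.$$

By Lemma 14, if $r$ is sufficiently large, then some element can be removed from $L$ while changing $\mathbf E_L\,g$ by $O(r^{-1.15})$. Start with $L_0$, and remove elements in this way until at most $B$ remain. The total change is $\sum_{r>B}O(r^{-1.15})$, which is at most $\delta$ for a suitable $B$. ∎

## 5 THE REDUCTION

### 5.1 GADGET CONSTRUCTION

We first need a matched pair whose typical columns have weights 0 and 1. A pair of this kind, for disjunctions and four moments, appears in [16].

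**Lemma 15** *For every $k\ge1$ and $\eta>0$ there are $m$ and $k$-matched distributions $\nu_0,\nu_1$ on $\{0,1\}^m$ such that a column drawn from $\nu_b$ has weight exactly $b$ with probability greater than $1-\eta$.*

**Proof:** Let $q$ be large and $m=kq$. Let $\mu_i$ be uniform on the columns of weight $i$, and let $\mu$ be uniform on all columns. Let $\lambda_0,\ldots,\lambda_k$ be the values at $1/q$ of the Lagrange basis polynomials for the nodes $0,\ldots,k$. Every polynomial $f$ of degree at most $k$ satisfies $f(1)=\sum_i\lambda_if(iq)$, and $(\lambda_0,\ldots,\lambda_k)$ tends to $(1,0,\ldots,0)$ as $q$ grows.

The expectation of $\chi_S$ under $\mu_i$ is a polynomial in $i$ of degree at most $|S|$. Write $\lambda_i^+$ and $\lambda_i^-$ for the positive and negative parts of $\lambda_i$. The positive measures
$$\sum_i\lambda_i^+\mu_{iq}+\mu/q\qquad\text{and}\qquad\mu_1+\sum_i\lambda_i^-\mu_{iq}+\mu/q$$
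then give the same integral to every $\chi_S$ with $|S|\le k$, including $S=\emptyset$. Normalize them to obtain $\nu_0$ and $\nu_1$. For large $q$, these have all the required properties except that of being dyadic.

The difference $\nu_1-\nu_0$ is a linear combination of characters $\chi_S$ with $|S|>k$. Replace its coefficients with nearby dyadic numbers, and $\nu_0$ with a nearby dyadic distribution. This preserves the equality of the marginals and all the strict inequalities. ∎

**Constants.** Given $c$ and $\epsilon\in(0,1/2)$, choose the following, in this order.

- Let $\delta=\epsilon/10$ and $d=c+1$. Choose $M$ so large that $J=\binom Md$ satisfies
$$e^{\epsilon^2J/8}>2^{(M+2)^c}.\tag{3}$$
- Let $t=\lceil J/\delta\rceil$ and $\eta=\delta/(2dt+1)$.
- Take $m,\nu_0,\nu_1$ from Lemma 15 with $k=1200c$, and take $B$ from Theorem 11. Let $\kappa=\sum_x\nu_1(x)^2/\nu_0(x)$, which is at least 1.
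- Choose a large integer $N$, put $n_0=(dt+J)(dN+1)$, and then choose a small $\zeta>0$, so that
$$\kappa^{BJ}J\,(1/N+B^2\zeta)\le\delta^2\qquad\text{and}\qquad n_0^2\zeta\le\delta.\tag{4}$$

**The game.** Take a game from Theorem 5 for this $\zeta$. A *random vertex* of $U$ or of $V$ is the corresponding endpoint of a random edge. A *random edge at $v$* is a random edge conditioned on having endpoint $v$.

We may assume that, for all $u$ and $v$, a random edge at $v$ has endpoint $u$ with probability at most $\zeta$. To arrange this, replace each $u\in U$ with $\lceil1/\zeta\rceil$ copies, and divide the weight of each of its edges equally among them. The value does not change, since one can label $u$ by the label of a random copy.

Let $\Sigma=[2R]$ and $\Gamma=[R]\times\{1,2\}$. For every edge $e$, fix a bijection $\psi_e:\Sigma\to\Gamma$ whose first component is $\pi_e$.

**The points.** Sample points have a coordinate $(u,a,i)$ for each $u\in U$, $a\in\Sigma$ and $i\in[m]$. They are assembled from pieces of two kinds.

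- A *bundle* is a nonempty multi-set of edges with a common endpoint in $V$. A *filling* $A$ of a bundle assigns a column to each element of $\Gamma$. The filled bundle *switches on* $(u,a,i)$ if it contains an edge $e$ with endpoint $u$ such that $A(\psi_e(a))_i=1$.
- A *probe* is a vertex $u\in U$. A filling $A$ of a probe assigns a column to each element of $\Sigma$. The filled probe switches on $(u,a,i)$ if $A(a)_i=1$.

A collection of filled pieces determines the point that is 1 exactly at the coordinates switched on by some piece. A *$\nu_b$-filling* is a filling whose columns are drawn independently from $\nu_b$.

For $\ell\in[d]$, a *random bundle of type $\ell$* consists of $1+\ell N$ independent random edges at a random vertex of $V$. A *background* is a multi-set of independent random bundles, in which the numbers of bundles of the $d$ types are independent and uniform in $[t]$.

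**The examples.** The distribution $\mathcal D$ on examples $(x,y)$ is defined as follows. Choose $y\in\{0,1\}$ uniformly. Draw a background and give its bundles independent $\nu_0$-fillings. If $y=1$, add an independent probe at a random vertex of $U$, with a $\nu_1$-filling. Let $x$ be the point determined by these pieces.

An example involves a bounded number of edges and columns. So its point has bounded weight, and $\mathcal D$ can be written out in polynomial time.

### 5.2 ANALYZING THE REDUCTION

**Lemma 16** *If the game has value at least $1-\zeta$, then there is a set $T$ of coordinates with $\Pr_{\mathcal D}[\sum_{j\in T}x_j=y]\ge1-\epsilon$.*

**Proof:** Let $\sigma,\tau$ be optimal labelings, and let $T=\{(u,\sigma(u),i):u\in U,\ i\in[m]\}$. A bundle at $v$ switches on nothing in $T$ if its edges are satisfied and its columns at $(\tau(v),1)$ and $(\tau(v),2)$ are zero. A probe $u$ switches on exactly one coordinate of $T$ if its column at $\sigma(u)$ has weight 1. An example has at most $dt$ bundles and at most $n_0$ edges. So all these conditions hold except with probability $n_0\zeta+(2dt+1)\eta\le2\delta$. ∎

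For the rest of this subsection, assume that the game has value at most $\zeta$, and fix a $c$-tame function $h$. Let $p_b=\mathbf E_{\mathcal D}[h(x)\mid y=b]$. The agreement rate of $h$ under $\mathcal D$ is $1/2+(p_1-p_0)/2$.

For a multi-set $\mathcal B$ of bundles, let $\Phi(\mathcal B)$ be the expected value of $h$ when the bundles receive independent $\nu_0$-fillings. Let $\Phi(\mathcal B,u,L)$ be its expected value when we also add a probe $u$ with independent columns, drawn from $\nu_1$ on $L\subseteq\Sigma$ and from $\nu_0$ elsewhere. For a background $\mathcal B$ and an independent random vertex $u$, we have
$$p_0=\mathbf E\,\Phi(\mathcal B),\qquad p_1=\mathbf E\,\Phi(\mathcal B,u,\Sigma).$$

Call a collection of pieces *separated* if no vertex of $U$ occurs twice among its probes and the endpoints of its edges, counted with multiplicity.

**Lemma 17** *To each pair $(\mathcal B,u)$ one can assign a set $L(\mathcal B,u)\subseteq\Sigma$ of size at most $B$ so that, whenever the pair is separated,*
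$$\Phi(\mathcal B,u,L(\mathcal B,u))\ge\Phi(\mathcal B,u,\Sigma)-\delta.$$

**Proof:** For a separated pair, every coordinate of the point is either the constant 0 or one bit of one column of a filling. Apply Theorem 11, with $L_0$ the set of columns of the probe. For other pairs take the empty set. ∎

We call these sets *lists*, and fix them from now on. The low value of the game is used only in the next lemma.

**Lemma 18** *Let $L$ and $L'$ each assign to every vertex of $U$ a subset of $\Sigma$ of size at most $B$. Let $e=(u,v)$ and $e'=(u',v)$ be independent random edges at a random vertex $v$. Then $\psi_e(L(u))$ and $\psi_{e'}(L'(u'))$ intersect with probability at most $B^2\zeta$.*

**Proof:** Label each $u\in U$ with a random element of $L(u)$. For each $v\in V$, choose a random edge $e'=(u',v)$ at $v$, and label $v$ with the image under $\pi_{e'}$ of a random element of $L'(u')$. Use arbitrary labels where a set is empty. A random edge is then satisfied with probability at least $1/B^2$ times the probability in the statement. ∎

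We now use $h$ to encode an arbitrary family $F$ of $d$-element subsets of $[M]$. For each $d$-element set $P\subseteq[M]$, let $\xi^P\in\{0,1\}^M$ be 0 exactly on $P$. The plan is to build, for each $Q\in F$, a bundle that depends on $\xi$. At $\xi^Q$ it shrinks to a single edge and acts as a probe. At every other $\xi^P$ it looks like a part of the background.

Consider the following experiment.

1. Draw a background $\mathcal B_0$.
2. Independently for each $Q\in F$, draw a random vertex $v_Q$ and $1+dN$ independent random edges at $v_Q$. The first edge $e_Q=(u_Q,v_Q)$ is the *leader*. The others form $d$ groups of $N$ edges, indexed by the elements of $Q$.
3. For $\xi\in\{0,1\}^M$, let $\beta_Q(\xi)$ be the bundle consisting of $e_Q$ and the groups $i\in Q$ with $\xi_i=1$. For each $d$-element set $P$, let $\mathcal B_P$ consist of $\mathcal B_0$ and the bundles $\beta_Q(\xi^P)$ for $Q\in F\setminus\{P\}$.
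4. For $Q\in F$, let $\Lambda_Q=\psi_{e_Q}(L(\mathcal B_Q,u_Q))$. Draw a filling $A_Q$ whose columns have distribution $\nu_1$ on $\Lambda_Q$ and $\nu_0$ elsewhere. Give the bundles of $\mathcal B_0$ $\nu_0$-fillings. Given steps 1 and 2, all columns are drawn independently.

Let $x(\xi)$ be the point determined by the filled background and the bundles $\beta_Q(\xi)$ with fillings $A_Q$.

Call an outcome *separated* if all the edges drawn have distinct endpoints in $U$. At most $n_0$ edges are drawn, and they are independent given their endpoints in $V$. Hence, by (4),
$$\Pr[\text{the outcome is not separated}]\le n_0^2\zeta\le\delta.\tag{5}$$

Fix a $d$-element set $P$. The *view* $\mathcal V$ consists of $\mathcal B_0$ and the indexed family of bundles $\beta_Q(\xi^P)$, $Q\in F$, without fillings. For $Q\ne P$, the bundle $\beta_Q(\xi^P)$ is a random bundle of type $|Q\setminus P|\in[d]$. It is an unordered multi-set, so the view does not say which of its edges is the leader.

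**Lemma 19** *Let $\mu_{\mathcal V}$ be the conditional distribution of $(A_Q)_{Q\in F\setminus\{P\}}$ given the view, and let $\mu$ be the distribution of independent $\nu_0$-fillings. The expected total variation distance between $\mu_{\mathcal V}$ and $\mu$ is at most $\delta$.*

**Proof:** Let $\omega_Q$ denote everything drawn for $Q$ in step 2. Independently for each $Q\in F$, draw a fresh copy $\omega'_Q$ from the conditional distribution of $\omega_Q$ given $\beta_Q(\xi^P)$. The families $(\omega_Q)$ and $(\omega'_Q)$ are independent and identically distributed given $\mathcal V$. Without conditioning, the pairs $(\omega_Q,\omega'_Q)$ are independent of one another and of $\mathcal B_0$. Mark with a prime the objects computed from $\mathcal B_0$ and the copies.

The distribution $\mu_{\mathcal V}$ is a mixture of product distributions, one for each value of $(\omega_Q)$. Expand its square using the two copies. A column contributes a factor $\kappa$ if it has distribution $\nu_1$ in both copies, and a factor 1 otherwise. Thus
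$$1+\chi^2(\mu_{\mathcal V}\,\|\,\mu)=\sum_A\frac{\mu_{\mathcal V}(A)^2}{\mu(A)}=\mathbf E\Big[\prod_{Q\in F\setminus\{P\}}\kappa^{|\Lambda_Q\cap\Lambda'_Q|}\ \Big|\ \mathcal V\Big].$$
Taking expectations,
$$\mathbf E\,\chi^2(\mu_{\mathcal V}\,\|\,\mu)\le\kappa^{BJ}\sum_{Q\in F\setminus\{P\}}\Pr[\Lambda_Q\cap\Lambda'_Q\ne\emptyset].$$

Fix $Q\in F\setminus\{P\}$. The multi-sets $\mathcal B_Q$ and $\mathcal B'_Q$ are determined by $\mathcal B_0$ and the pairs with indices other than $Q$. So they are jointly independent of $(e_Q,e'_Q)$, and we may fix them. Then $L(\mathcal B_Q,\cdot)$ and $L(\mathcal B'_Q,\cdot)$ are fixed assignments of lists to vertices.

By symmetry, $(e_Q,e'_Q)$ can be generated by drawing $1+|Q\setminus P|N$ independent random edges at a random vertex, and selecting two positions in this sequence independently and uniformly. The positions coincide with probability at most $1/N$. Conditioned on their being different, the two edges are distributed as in Lemma 18. Therefore
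$$\Pr[\Lambda_Q\cap\Lambda'_Q\neq\emptyset]\le1/N+B^2\zeta.$$
By (4), the expected $\chi^2$ divergence is at most $\delta^2$. Total variation distance is at most the square root of this divergence, so Jensen's inequality finishes the proof. ∎

**Lemma 20** *If $P\in F$, then $\mathbf E\,h(x(\xi^P))\ge p_1-4\delta$. If $P\notin F$, then $\mathbf E\,h(x(\xi^P))\le p_0+2\delta$.*

**Proof:** The multi-set $\mathcal B_P$ is a background together with at most $J$ further independent random bundles of prescribed types. Adding $a$ to a uniform element of $[t]$ changes its distribution by at most $a/t$ in total variation. So the distribution of $\mathcal B_P$ is within $J/t\le\delta$ of that of a background.

The view determines $\mathcal B_P$. If $P\in F$, it also determines $e_P$, the only edge of $\beta_P(\xi^P)$, and hence $\Lambda_P$. Consequently, given the view, the fillings of $\mathcal B_0$ and the filling $A_P$ (if $P\in F$) have the distributions specified in step 4, and are independent of the remaining fillings. By Lemma 19, replacing those remaining fillings with independent $\nu_0$-fillings changes $\mathbf E\,h(x(\xi^P))$ by at most $\delta$.

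If $P\notin F$, the expectation after the replacement is $\mathbf E\,\Phi(\mathcal B_P)\le p_0+\delta$.

If $P\in F$, the bundle $\beta_P(\xi^P)$ switches on the same coordinates as the probe $u_P$ with filling $A_P\circ\psi_{e_P}$. The expectation after the replacement is therefore
$$
\begin{aligned}
\mathbf E\,\Phi(\mathcal B_P,u_P,L(\mathcal B_P,u_P))&\ge\mathbf E\,\Phi(\mathcal B_P,u_P,\Sigma)-2\delta&&\text{(by Lemma 17 and (5))}\\
&\ge p_1-3\delta&&\text{(since $u_P$ is independent of $\mathcal B_P$).}
\end{aligned}
$$
Allowing for the cost of the replacement gives both claims. ∎

We can now count minors.

**Lemma 21** *The agreement rate of $h$ under $\mathcal D$ is at most $1/2+\epsilon$.*

**Proof:** Suppose that $p_1-p_0>2\epsilon$, and let $\theta=(p_0+p_1)/2$. For $f:\{0,1\}^M\to\{0,1\}$, define
$$\mathrm{cor}(f,F)=\frac1J\Big(\sum_{P\in F}(f(\xi^P)-\theta)-\sum_{P\notin F}(f(\xi^P)-\theta)\Big),$$
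where $P$ ranges over the $d$-element subsets of $[M]$.

Run the experiment for $F$, and let $f(\xi)=h(x(\xi))$. By Lemma 20, $\mathbf E\,\mathrm{cor}(f,F)>\epsilon-4\delta$. Since $\mathrm{cor}\le1$, it follows from (5) that some separated outcome has $\mathrm{cor}(f,F)>\epsilon-5\delta=\epsilon/2$.

In a separated outcome, every coordinate of $x(\xi)$ is one of the functions $0,1,\xi_1,\ldots,\xi_M$. By Lemma 4(b), $f$ then lies in a set of at most $2^{(M+2)^c}$ functions, and this set does not depend on $F$. So every family $F$ has correlation greater than $\epsilon/2$ with some member of this set.

On the other hand, for a fixed $f$ and a uniformly random $F$, Hoeffding's inequality gives
$$\Pr[\mathrm{cor}(f,F)>\epsilon/2]\le e^{-\epsilon^2J/8}.$$
The union bound now contradicts (3). ∎

**Proof of Theorem 6:** Let $\mathcal D$ be supported on $s$ examples. Form a sample with $\lfloor s\,\mathcal D(x,y)/\epsilon\rfloor$ copies of each example $(x,y)$. It has polynomial size, and its empirical distribution is within $\epsilon$ of $\mathcal D$ in total variation. Theorem 5 and Lemmas 16 and 21 give the result with $2\epsilon$ in place of $\epsilon$, which suffices because $\epsilon$ is arbitrary. ∎

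### 5.3 HARDNESS FOR EVERY UNBOUNDED CLASS

A coordinate is *sensitive* for $f$ at $z$ if flipping it in $z$ changes the value of $f$. Simon [33] proved that a Boolean function depending on $n$ variables has a point with $\Omega(\log n)$ sensitive coordinates.

**Proof of Theorem 7:** By Simon's theorem and the pigeonhole principle, there are $\alpha,\beta\in\{0,1\}$ with the following property. For every $s$, some $f\in\mathcal C$ has a point $z$ with $f(z)=\beta$ and with at least $s$ sensitive coordinates at which $z$ equals $\alpha$.

Take the sample given by Theorem 6 for $2c$ and $\epsilon$. Replace each example $(x,y)$ with
$$\big((x_1\oplus\alpha,\ldots,x_n\oplus\alpha,0,1),\ y\oplus\beta\big).$$

Suppose the formula is satisfiable, and let $T$ be as in Theorem 6. Take $f$ and $z$ for $s=|T|$. Map $s$ of the sensitive coordinates with value $\alpha$ bijectively onto $T$. Map every other coordinate $i$ to whichever of the last two coordinates holds the constant $z_i$. The resulting minor of $f$ belongs to $\mathcal C$. It takes the value $\beta$ when $\sum_{i\in T}x_i=0$, and $1\oplus\beta$ when this sum is 1. So its agreement rate is at least $1-\epsilon$.

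Suppose the formula is unsatisfiable, and let $h'$ be $c$-tame. Define $h(x)=h'(x_1\oplus\alpha,\ldots,x_n\oplus\alpha,0,1)\oplus\beta$. By Lemma 4(b), $h$ has at most $2^{(\ell+2)^c}\le2^{\ell^{2c}}$ minors on $\ell\ge2$ variables, so it is $2c$-tame. The agreement rate of $h'$ on the new sample equals that of $h$ on the old one, which is at most $1/2+\epsilon$. ∎

**Proof of Theorem 8:** Suppose that all members of $\mathcal C$ depend on at most $k\ge1$ variables. Then $\mathcal C_n$ consists of the minors on $n$ variables of the members of the fixed finite set $\mathcal C_k$. There are $O(n^k)$ of these, and we can try them all. If $\mathcal C$ is unbounded, combine Lemma 4(a) with Theorem 7, and note that $(1-\epsilon)/(1/2+\epsilon)$ tends to 2 as $\epsilon$ tends to 0. ∎

**Proof of Corollary 9:** A bounded class has polynomially many members on $n$ variables, so exhaustive search over a sufficiently large random sample shows that (1) implies (2). Clearly (2) implies (3).

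Assume (3), with a learner that uses $s(n)$ examples. Suppose that $\mathcal C_n$ shatters a set whose size is a sufficiently large multiple of $s(n)/\gamma+1/\gamma^2$. Label this set at random and run the learner on the uniform distribution over it. The labels of the unseen points are independent of the output. By Hoeffding's inequality, the error exceeds $1/2-\gamma$ with probability greater than $1/3$, a contradiction. So $\mathcal C$ has polynomial dimension, and (4) holds.

Finally, assume (4), and suppose that $\mathcal C$ is unbounded. Apply Theorem 7 with $\epsilon<\gamma$ and with the $c$ that Lemma 4(a) gives for the hypothesis class. Run the learner on the uniform distribution over the sample, and accept if its output has agreement rate greater than $1/2+\epsilon$. This places SAT in RP. ∎

## 6 CONSEQUENCES FOR MODEL SELECTION

Ben-David, Eiron and Long [7] observed that their hard samples for balls are easy for rectangles, and that their hard samples for rectangles are easy for balls. This suggests that a learner might avoid intractability by choosing its class after seeing the data. Our soundness analysis applies to each tame function individually, so it limits such strategies as well.

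**Corollary 22** *Fix $c$ and $\epsilon>0$, and let $\mathcal C$ be the class of monomials, monotone monomials, axis-aligned rectangles, closed balls or half-spaces. Consider a polynomial time algorithm that, given a sample over $\{0,1\}^n$, selects a minor-closed class $\mathcal H$ and outputs a member of $\mathcal H_n$. Suppose that the selected class always satisfies $\mathrm{VC}(\mathcal H_\ell)\le\ell^c$ for all $\ell\ge2$. Unless P=NP, there are samples on which $\mathcal C$ achieves agreement rate at least $1-\epsilon$ and the algorithm achieves at most $1/2+\epsilon$.*

**Proof:** Every possible output has at most $(2^\ell+1)^{\ell^c}\le2^{\ell^{c+2}}$ minors on $\ell\ge2$ variables, so it is $(c+2)$-tame. On the Boolean cube, each of the five classes is minor-closed and unbounded. Apply Theorem 7. ∎

The effect found in [7] survives on our samples in one form: they become easy once the exponent is allowed to grow.

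**Claim 23** *For every $c$ and $\epsilon$ there is a constant $D$ such that, on the samples of Theorem 6, one can find in polynomial time a polynomial threshold function of degree at most $D$ whose agreement rate is optimal among all Boolean functions.*

**Proof:** Let $D$ bound the Hamming weight of the sample points, and give each point its majority label. To each point associate the product of the variables that equal 1 there. If the points are ordered by weight, the values of these products form a triangular matrix with ones on the diagonal. So a linear combination of the products interpolates the majority labels, and we may threshold it at $1/2$. ∎

Neither assumption of Theorem 8 can be omitted. Symmetric functions form an unbounded class of VC dimension $n+1$ that is closed under permuting variables, though not under identifying them. Agreement is maximized for this class by taking the majority label at each Hamming weight. Monotone functions form an unbounded minor-closed class of exponential dimension, for which agreement can also be maximized in polynomial time (see [11]).

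## 7 CONCLUSION

Among minor-closed classes of polynomial dimension, the difficulty of maximizing agreements does not depend on the geometric, algebraic or logical form of the hypotheses. It appears as soon as they can depend on arbitrarily many variables. It then holds with the largest possible constant gap, and persists when the learner moves to any other such class.

Three questions remain. First, our invariance principle needs a polynomial bound on the dimension. This is enough to classify proper agnostic learning, but it leaves the optimization problem $\mathcal C$-MA unclassified for minor-closed classes of larger dimension, where further kinds of behavior occur [11]. Second, our $\epsilon$ is a constant, and we do not know how quickly it can tend to zero in a theorem of this generality. Third, one may ask for a similar classification of exact fitting, in which the unbounded classes include both easy cases, such as half-spaces, and hard ones, such as 2-term DNF [32].
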